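\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem*{cc}{Correlation Clustering}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Shrink}{\textsc{Shrink}}
\newcommand{\Settle}{\textsc{Settle}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\tot}{tot}
\DeclareMathOperator{\obj}{obj}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}

\title{Parallel Correlation Clustering in Constantly Many Rounds:\\ The Threshold Is $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering (CC) asks for a partition of a similarity graph with the fewest disagreements.
Pan et al.\ parallelized the classical $3$-approximation in a polylogarithmic number of rounds, and later work reached $3+\eps$ in constantly many rounds of message passing.

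We determine the best ratio that constantly many rounds can approach.
For every fixed $\eps>0$, we give a $(4/3+\eps)$-approximation that runs in $O(1)$ rounds with $O(\log n)$-bit messages and $O(1)$ shared random bits.
On a shared-memory machine it has linear work and logarithmic depth.
Conversely, every fixed ratio strictly between $1$ and $4/3$ has round complexity $\Theta(\log n)$ when messages and local computation are unbounded.
The algorithm combines a reduction to graphs of bounded degree with a local version of the sequential LP rounding of Azizeddin and Kipouridis.
\end{abstract}

\section{Introduction}

Many data sets come with pairwise judgments of similarity and no hint of how many groups they contain.
\emph{Correlation clustering} \cite{BBC} models this situation.
The input is a graph whose edges are the similar pairs; all other pairs are dissimilar.
A partition pays one unit for each edge that it cuts and one for each non-edge that it keeps inside a cluster.

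\emph{KwikCluster}, or Pivot, repeatedly removes a random vertex with its neighbors, and is a $3$-approximation \cite{ACN}.
Pan, Papailiopoulos, Oymak, Recht, Ramchandran and Jordan \cite{Pan} analyzed two parallel versions that take $O(\eps^{-1}\log n\log\Delta)$ rounds on graphs of maximum degree $\Delta$.
Their \emph{C4} has ratio $3$, and their \textsc{ClusterWild!} has expected cost $(3+\eps)\OPT+O(\eps n\log^2n)$.

Both the rounds and the ratio have improved since.
When vertices exchange messages along edges, the best published ratio in constantly many rounds is $3+\eps$ \cite{BCMT}.
In the stronger model of massively parallel computation (MPC), a relaxation called the \emph{cluster LP} can be solved in constantly many rounds \cite{CCL25}, and its solution can be rounded within $1.3865+\eps$ in nearly linear time \cite{GS}.
Very recently, Azizeddin and Kipouridis \cite{AK} rounded this LP within $4/3$ in polynomial time.
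Their rounding is sequential: before each of up to $n$ pivots, it runs a local search on the whole remaining LP solution.

\paragraph{Our contributions}
We show that $4/3$ is the threshold for constantly many rounds.
In the LOCAL model, the vertices have distinct $O(\log n)$-bit identifiers, know $n$, exchange messages with their neighbors in synchronous rounds, and output cluster labels.
In CONGEST, messages have $O(\log n)$ bits.
We allow private and shared random bits in both models.

\begin{theo}\label{thm:main}
Fix $0<\eps<1/3$.
\begin{enumerate}
\item[(i)] A clustering of expected cost at most $(4/3+\eps)\OPT$ can be computed in $O_\eps(1)$ CONGEST rounds, with $O_\eps(1)$ shared random bits.
On a PRAM, the algorithm takes $O_\eps(n+m)$ expected work and $O_\eps(\log n)$ depth with high probability.
In MPC, it takes $O_\eps(1)$ rounds with $n^{\Omega(1)}$ words per machine and $O_\eps(n+m)$ words in total.
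\item[(ii)] Every LOCAL algorithm of expected cost at most $(4/3-\eps)\OPT$ needs $\Omega_\eps(\log n)$ rounds, even on graphs of degree $O_\eps(1)$.
\item[(iii)] Expected cost $(1+\eps)\OPT$ can be achieved in $O_\eps(\log n)$ LOCAL rounds.
\end{enumerate}
\end{theo}

The algorithm has two parts.
\Shrink{} reduces any graph to one of bounded degree, at a loss of $\eps$ in the ratio.
\Settle{} handles bounded degree.
Its starting point is an inequality of \cite{AK} that supplies a good pivot once \emph{no} vertex can improve the LP solution.
Constantly many rounds need not reach such a state, because a few improving vertices can keep triggering others.
Our main step is to pin those vertices in place with a gadget that exists only in the analysis.
This shows that a constant fraction of the remaining vertices can always make progress.

Part (i) uses results of the preprint \cite{AK}, whose proof is computer-assisted; we state them as Theorem~\ref{thm:AK}.
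Parts (ii) and (iii) do not depend on them.
Our constants grow very quickly with $1/\eps$, and we make no claim of practicality.
We do not improve the best sequential ratio, $4/3-10^{-63}$ \cite{AK}; by (ii), no $o(\log n)$-round LOCAL algorithm attains it.

\paragraph{Notation}
The input $G=(V,E)$ has $n$ vertices and $m$ edges.
We write $N(v)$ for the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$, and $d_v$ for the degree of $v$ in $G$.
The number of edges inside $S$ is $e(S)$, and the number between $S$ and $S'$ is $e(S,S')$.
We let $g(S)$ be the number of edges minus the number of non-edges inside $S$.

\section{A Constant-Round Algorithm for Correlation Clustering}

\begin{cc}
Given $G$, find a partition $\mathcal C$ of $V$ that minimizes the number of disagreements, $\cost(\mathcal C)=m-\sum_{C\in\mathcal C}g(C)$. The minimum is $\OPT$.
\end{cc}

Splitting a cluster of an optimal clustering cannot help.
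Hence at least half of the pairs across any bipartition of such a cluster are edges.
In particular, in a graph of maximum degree $D$, optimal clusters are connected and have at most $2D+1$ vertices.

An \emph{$\alpha$-solver} takes parameters $D,\delta$ and an $n$-vertex graph of maximum degree at most $D$.
It returns connected clusters of size $O_{D,\delta}(1)$, with expected cost at most $\alpha\OPT+\delta n$.

\subsection{\Shrink: reduction to bounded degree}

Additive errors are unaffordable on near-perfect cliques, so \Shrink{} sets these aside.
Each remaining vertex keeps the option of joining one of them.
To record this option, an \emph{instance with exits} $I=(H,\beta)$ consists of a graph and numbers $\beta_v\ge0$.
A solution $X$ is a clustering of $H$ together with a set $O$ of singleton vertices that \emph{exit}.
Its cost is the number of disagreements plus $\sum_{v\notin O}\beta_v$. Equivalently,
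\[
\cost_I(X)=\tot(I)-\gain(X),\qquad \tot(I)=e(H)+\sum_v\beta_v,\qquad \gain(X)=\sum_{C}g(C)+\sum_{v\in O}\beta_v .
\]

\paragraph{Algorithm 1: \Shrink.}
The parameters are $0<\gamma\le10^{-4}$ and powers of two $q,\ell\ge2$. Put $D_0=\ell^{16}$.
\begin{enumerate}
\item \emph{Cores.}
Compute a clustering $\mathcal A$ by the algorithm $1$-Pivot of \cite{BCMT}.
It takes $O(1)$ CONGEST rounds, each of its clusters has a vertex adjacent to all the others, and $\E\cost(\mathcal A)\le11\,\OPT$ \cite[Corollary 1.2]{BCMT}.
For $v\in A\in\mathcal A$, let $\err(v)=|N[v]\triangle A|$, and let $\err(A)=\sum_{v\in A}\err(v)$.
If $\err(A)\le\gamma|A|^2$, call $\{v\in A:\err(v)\le|A|/100\}$ a \emph{core}.
Let $U$ be the set of vertices in no core, and let $I=(G[U],\beta)$, where
\[
\beta_v=\max\Big\{0,\ \max_{\text{cores }K}\big(2|N(v)\cap K|-|K|\big)\Big\}.
\]
\item \emph{Buckets.}
Draw a shared uniform $J\in\{0,\dots,q-1\}$.
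Put $v\in U$ in bucket $\lfloor(\lfloor\log_qd_v\rfloor+J)/q\rfloor$.
(Isolated vertices of $G$ are cores, so $d_v\ge1$.)
In bucket $b$, the number $\Delta=q^{(b+1)q-J}$ satisfies $d_v\le\Delta\le q^qd_v$.
Steps 3--5 run separately on the instance induced by each bucket.
\item \emph{Sample.}
Put each vertex in $R$ independently with probability $p=\min\{1,D_0/\Delta\}$.
In the graph induced by $R$, delete all edges at vertices of degree above $2D_0$.
Attach to each $v\in R$ a new clique $Q_v$ of $\lfloor p\beta_v\rfloor$ vertices, all adjacent to $v$.
\item \emph{Solve.}
Run the solver on this graph with $D=3D_0$ and $\delta=1/(\ell(D_0+1))$.
If $v$ shares a cluster with a vertex of $Q_v$, make $v$ a singleton that exits.
Discard the cliques and split clusters into connected components.
This gives a solution $X_0$ on $R$. If $p=1$, skip Step 5.
\item \emph{Lift.}
Give the vertices of $R$ weight $\omega=1/p$.
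Assign each vertex of the bucket independently and uniformly to one of $V_1,\dots,V_\ell$.
For $i=1,\dots,\ell$, delete $R\cap V_i$ from $X_{i-1}$ and call the result $X$.
Writing $w(\cdot)$ for total weight, every $v\in V_i$ computes
\[
f_v(X)=\max\Big\{\beta_v,\ \max_{C}\big(2w(N(v)\cap C)-w(C)\big)\Big\},
\]
where $C$ ranges over the clusters of $X$ that do not exit.
All $v\in V_i$ now enter simultaneously with weight $1$: $v$ exits if $f_v(X)=\beta_v$, and otherwise joins a maximizing cluster. This gives $X_i$.
\item \emph{Output.}
Take the union of the final solutions of the buckets, and add each core as a cluster.
An exiting vertex with $\beta_v>0$ joins a core that attains $\beta_v$.
\end{enumerate}

\subsection{\Settle: local rounding of the cluster LP}

A \emph{fractional cover} of a graph on $W$ gives weights $z_S\ge0$ to the nonempty sets $S\subseteq W$, with $\sum_{S\ni v}z_S=1$ for every $v$.
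Its \emph{distances} are $x_{uv}=1-\sum_{S\supseteq\{u,v\}}z_S$.
The cluster LP \cite{CCL24} minimizes
\[
\obj(z)=\sum_{\text{edges }uv}x_{uv}+\sum_{\text{non-edges }uv}(1-x_{uv})=e(W)-\sum_Sz_Sg(S).
\]
To \emph{restrict} $z$ to $W'$, intersect its sets with $W'$, discard empty sets and merge equal ones.

Given functions $b^+,b^-$, let $b_{uv}=b^+$ for an edge and $b_{uv}=b^-$ for a non-edge.
The \emph{budget} of $uv$ is $b_{uv}(x_{uv})$, and $\Phi$ is the sum of all budgets.
The \emph{surplus} $\sur(C)$ of $C\subseteq W$ is the total budget of the pairs meeting $C$, minus the number of non-edges inside $C$, minus $e(C,W\setminus C)$.
Call $z$ \emph{stable} if, for every $u$, no fractional cover with the same restriction to $W\setminus\{u\}$ has smaller $\Phi$.

\begin{theo}[Azizeddin and Kipouridis \cite{AK}]\label{thm:AK}
There are $\lambda>0$ and continuously differentiable functions $b^\pm:[0,1]\to[0,2]$ with the following properties.
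\begin{enumerate}
\item[(a)] $b^+(0)=b^-(1)=0$, $\ \frac34<(b^+)'<3$, $\ -3<(b^-)'<0$, and both derivatives are $6$-Lipschitz.
\item[(b)] With $Q(x)=e^{-\lambda(1+x)}$, for all $x\in[0,1]$,
\[
(1-Q(x))\tfrac{2x}{1+x}+Q(x)b^+(x)\le\tfrac43x,\qquad
(1-Q(x))\tfrac{1-x}{1+x}+Q(x)b^-(x)\le\tfrac43(1-x).
\]
\item[(c)] For every graph on $W$ and every stable fractional cover, there are random sets $C_v\ni v$ with $\sum_{v\in W}\E\sur(C_v)\ge0$.
The set $C_v$ contains every neighbor $u$ of $v$ with $x_{uv}=0$, and no non-neighbor $u$ with $x_{uv}=1$.
\end{enumerate}
\end{theo}

Part (a) is (3.2) and Lemma 3.2 of \cite{AK}, and (b) is contained in their Claims 4.3 and 4.4.
Part (c) is their inequality for one pivot iteration (Sections 2.1 and 4), with $C_v$ the cluster of pivot $v$, when the accumulated gain of their node moves is zero.
Indeed, moves of a node $u$ preserve the restriction to $W\setminus\{u\}$, and their gain is a lower bound on the decrease of $\Phi$, so a stable cover admits no improving moves.
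In their pivot rule, the probability that $u\in C_v$ depends only on the sign of $uv$ and on $x_{uv}$.
The last sentence of (c) therefore follows by applying the inequality to the two instances with $|W|=2$ and $\Phi=0$.

Fix $\kappa\in(0,3)$ with $(b^-)'\le-\kappa$.
Given $D\ge1$ and $\delta$, put $\eta=\delta/5$ and $s=\lceil(1+3/\kappa)D\rceil+1$.
Let $M\ge216s$ be an integer large enough for Lemma~\ref{lem:lp} below.

A \emph{state} is a graph on $W$ with a list of nonempty subsets, called \emph{slots}, such that every vertex lies in exactly $M$ slots.
Slots may repeat. Giving each weight $1/M$ defines a fractional cover.
To \emph{tidy} a state, split every slot into its connected components.
This only raises distances of non-edges, so it does not raise $\Phi$.
A vertex can make progress in two ways.

\emph{Moving.}
Fix $u$, and let $S_1,S_2,\dots$ be the slots followed by $M$ empty ones.
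A \emph{position} of $u$ is a vector $t$ with entries $t_j\in[0,1]$ that sum to $M$.
Its current position $t^0$ indicates the slots that contain it. Put
\[
\phi_u(t)=\sum_{v\ne u}b_{uv}\Big(1-\frac1M\sum_{j:v\in S_j}t_j\Big),\qquad
\psi_u(t)=\phi_u(t)+\frac{\|t-t^0\|_1}{8M}.
\]
A \emph{best position} minimizes $\psi_u$ over integral positions.
We call $u$ \emph{restless} if $t^0$ is not a best position.
Moving a restless vertex to a best position lowers $\Phi$ by more than $1/(4M)$.
Moreover,
\begin{equation}\label{eq:enter}
\text{a best position enters no new slot $S$ with }\ 3|S\cap N(u)|<\kappa|S\setminus N(u)|,
\end{equation}
because replacing such a slot by an unused empty one would lower $\psi_u$.

\emph{Peeling.}
Let $B(u)\subseteq W$ consist of $u$, its neighbors, and the vertices that share a slot with it.
Put $\sur^*(u)=\max\{\sur(C):u\in C\subseteq B(u)\}$.
We call $u$ \emph{ripe} if $\sur^*(u)\ge-\eta$.

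\paragraph{Algorithm 2: \Settle.}
The input is a graph $H$ of maximum degree at most $D$. Put $\Gamma=(D+1)^{4s}$.
\begin{enumerate}
\item Compute the state given by Lemma~\ref{lem:lp}.
\item Each slot draws an exponential time of rate $1/M$, and \emph{fires} if this time is at most $\lambda$.
Each vertex in a fired slot joins the cluster of its earliest slot.
Let $W$ be the other vertices. Restrict the slots to $W$ and tidy.
\item Repeat $T$ times.
Each restless or ripe vertex volunteers with probability $1/\Gamma$.
A volunteer $u$ \emph{acts} if no other volunteer is within $4s$ hops in $H$.
If $u$ is ripe, it outputs a cluster attaining $\sur^*(u)$, which is removed from $W$ and from the slots.
Otherwise it moves to a best position. Then tidy.
\item Output the vertices left in $W$ as singletons, and split all clusters into connected components.
\end{enumerate}

\section{Theoretical Guarantees}

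We first bound the resources used, then the approximation ratio, and finally turn to ratios below $4/3$.
Proofs not given here are in Appendix~\ref{app:proofs}.
In statements about \Settle, $n$ is the order of $H$, and constants may depend on $D$ and $\delta$.

\subsection{Number of rounds and running time}

\begin{lem}\label{lem:lp}
If $M$ is large enough in terms of $D$ and $\eta$, then $O(1)$ rounds and $O(n)$ work suffice to compute a state on $H$ with $\obj\le\OPT+\eta n$, whose slots are connected and have at most $2D+1$ vertices.
\end{lem}

By \eqref{eq:enter}, a nonempty slot that $u$ enters contains a neighbor of $u$ and has at most $(1+3/\kappa)D$ vertices.
So throughout \Settle, the tidied slots are connected and have at most $s$ vertices.
An action of $u$ therefore reads and changes data only within $2s$ hops of $u$.
In particular, simultaneous actions have the same effect as if they were performed one by one.

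\begin{theo}\label{thm:time}
For fixed parameters, \Shrink{} takes $O(1)$ CONGEST rounds in addition to those of its solver.
With \Settle{} as the solver, it meets all the resource bounds of Theorem~\ref{thm:main}(i).
\end{theo}

The proof is in Appendix~\ref{app:impl}.

\subsection{Approximation ratio}

\subsubsection{\Settle{} never stalls}

A state without restless vertices need not be stable, since we ignore fractional moves and moves of small benefit.
Tripling the vertices repairs this.

\begin{lem}\label{lem:calm}
If a state has no restless vertex and its slots have at most $9s$ vertices, then $\sum_u\sur^*(u)\ge0$.
\end{lem}

\begin{proof}
Fix $u$, and consider $\psi_u(t)+\frac1{8M}\sum_jt_j(1-t_j)$ on a segment of positions along which one coordinate rises and another falls at unit speed.
At most $18s$ distances change, each at speed $1/M$, so the derivative of $\phi_u$ is $(108s/M^2)$-Lipschitz.
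The term $\|t-t^0\|_1$ is affine on the unit cube, and the last term has second derivative $-1/(2M)$.
As $M\ge216s$, the function is concave on the segment.
A non-integral position has two fractional coordinates, so we can repeatedly move to an endpoint of such a segment and reach an integral position without raising the function.
There its value is at least $\phi_u(t^0)$, because $u$ is not restless.
Since $t_j(1-t_j)\le|t_j-t^0_j|$, every position satisfies
\begin{equation}\label{eq:almost}
\phi_u(t)\ge\phi_u(t^0)-\frac{\|t-t^0\|_1}{4M}.
\end{equation}

Now replace every vertex by three mutually adjacent copies that inherit its edges and slots.
Let $u'$ be a copy of $u$.
A fractional cover with the same restriction to the vertices other than $u'$ is described by a position $t$, where $t_j$ is the fraction of slot $j$ that contains $u'$.
The distance from $u'$ to each other copy of $u$ is $\|t-t^0\|_1/(2M)$.
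By \eqref{eq:almost} and $b^+(x)\ge\frac34x$, the pairs at $u'$ have total budget
\[
3\phi_u(t)+2b^+\Big(\frac{\|t-t^0\|_1}{2M}\Big)\ge3\phi_u(t^0).
\]
So the tripled cover is stable, and Theorem~\ref{thm:AK}(c) applies to it.

Fix an outcome of $C_{u'}$, and let $\theta_v$ be the fraction of the copies of $v$ in it.
Then $\theta_u=1$, and $\theta_v=0$ outside $B(u)$.
Form $C\subseteq W$ by taking each $v$ independently with probability $\theta_v$.
Pairs of copies of distinct vertices contribute exactly $9\,\E\sur(C)$ to $\sur(C_{u'})$.
Pairs of copies of one vertex have budget $0$, so they contribute at most $0$.
Hence $\sur(C_{u'})\le9\sur^*(u)$. Take expectations and sum over $u'$.
\end{proof}

The next lemma is the main step. It applies whether or not the local search has converged.

\begin{lem}\label{lem:many}
There is $c=c(D,\delta)>0$ such that, at the start of every iteration of Step 3 of \Settle, at least $c|W|$ vertices are restless or ripe.
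\end{lem}

\begin{proof}
Call a slot \emph{anchored} if it contains a restless vertex.
For each anchored slot $S$, add a fresh copy of the grid $\{1,\dots,8s\}^M$, whose points we call \emph{anchors}.
Two anchors are adjacent if they lie on a common axis-parallel line of one grid.
Choose one such line $L_S$, join its points to all vertices of $S$, and replace the slot $S$ by $S\cup L_S$.
Make every other axis-parallel line a slot of its own.
Each anchor lies on $M$ lines, so this is a state, and its slots have at most $9s$ vertices.
We claim that it has no restless vertex.

Suppose an anchor leaves $r$ slots and then enters $r$ others.
In each slot that it leaves, all other vertices are its neighbors, and there are at least $8s-1$ of them.
Each slot that it enters contains at most $s+1$ of its neighbors, since a line that misses a grid point has at most one point adjacent to it.
So its budget changes by at least $\frac rM\big(\frac34(8s-1)-3(s+1)\big)\ge0$.

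Next let $v\in W$, and let $t$ be a best position of $v$ in the new state.
A slot made only of anchors contains at most one neighbor of $v$, and $3<\kappa(8s-1)$.
By \eqref{eq:enter}, $t$ uses no such slot, so it is also a position in the old state.
If $v\in S$, the edges from $v$ to $L_S$ have distance $1-1/M$, which becomes $1$ if $v$ leaves $S$ and is otherwise unchanged.
All other pairs of $v$ with anchors currently have budget $0$.
Thus the budget of the pairs of $v$ with anchors does not fall, and it rises by at least $8s\cdot\frac3{4M}=6s/M$ for each anchored slot that $v$ leaves.
If $v$ was not restless before, it is therefore not restless now.
If it was, all its slots are anchored.
Exchanging $r$ slots lowers the budget of its old pairs by at most $2r\cdot3s/M$, so again it gains nothing.
This proves the claim.

By Lemma~\ref{lem:calm}, the values $\sur^*$ in the new state have a nonnegative sum.
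There $|B(u)|\le b_0:=1+D+9sM$ for all $u$.
A pair $uv$ has positive budget only if $v\in B(u)$, so $\sur^*(u)\le2b_0^2$.
Let the old state have $r_1$ restless and $r_2$ ripe vertices.
Call $u\in W$ \emph{touched} if its old set $B(u)$ meets an anchored slot.
The number of touched vertices and anchors is at most $b_1r_1$, where $b_1=Msb_0+M(8s)^M$.
An untouched vertex has the same value $\sur^*$ in both states, and this value is below $-\eta$ unless the vertex is ripe. Hence
\[
0\le2b_0^2(b_1r_1+r_2)-\eta\big(|W|-b_1r_1-r_2\big),
\]
which gives the lemma with $c=\eta/(b_1(2b_0^2+\eta))$.
\end{proof}

\begin{theo}\label{thm:settle}
For a suitable $T=T(D,\delta)$, \Settle{} is a $4/3$-solver.
\end{theo}

\begin{proof}
Let $\Psi$ be $\Phi$ plus the number of disagreements on pairs with an endpoint that is already clustered.
In Step 2, the slots meeting a pair at distance $x$ have total weight $1+x$.
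So both endpoints remain in $W$ with probability $Q(x)$.
Otherwise the earliest of these slots decides the pair, and it contains both endpoints with probability $(1-x)/(1+x)$.
By Theorem~\ref{thm:AK}(b), $\E\Psi\le\frac43(\OPT+\eta n)$ after Step 2.
Drawing the times to constant precision adds at most $\eta n$, since only $O(n)$ pairs matter and each depends on $O(1)$ comparisons.

In Step 3, moving and tidying do not raise $\Psi$, and each of the at most $n$ peelings raises it by at most $\eta$.
The budget $\Phi$ starts at $O(n)$, never rises, and falls by more than $1/(4M)$ with each move.
So there are $O(n)$ actions in all, with a constant independent of $T$.
A ball of radius $4s$ has at most $\Gamma$ vertices, so a restless or ripe vertex acts with probability at least $1/(3\Gamma)$.
Let $W_T$ be the final set $W$.
Since $W$ only shrinks, Lemma~\ref{lem:many} gives $T\cdot\frac c{3\Gamma}\E|W_T|=O(n)$.
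Choose $T$ so that $D\,\E|W_T|\le\eta n$.
Step 4 adds at most $D|W_T|$ disagreements, so the expected cost is at most $\frac43\OPT+5\eta n$.
Every cluster lies in a slot or in a set $B(u)$, and so has bounded size.
\end{proof}

\subsubsection{\Shrink{} preserves the ratio}

Fix $\mathcal A$, and put $\vol=\sum_{v\in U}d_v$ and $E_0=10^5\gamma\cost(\mathcal A)$.
The following lemmas account for the cores, the buckets and the sample, in that order.

\begin{lem}\label{lem:cores}
We have $\vol\le3\cost(\mathcal A)/\gamma$.
There is a number $c_1\ge0$ such that $c_1+\OPT(I)\le\OPT+E_0$, and Step 6 turns any solution $X$ of $I$ into a clustering of cost at most $c_1+\cost_I(X)+E_0$.
\end{lem}

\begin{lem}\label{lem:buckets}
Let $I_b$ be the instance induced by bucket $b$, and let $c_2$ be the number of edges between buckets.
Then $\E_J\big[c_2+\sum_b\OPT(I_b)\big]\le\OPT(I)+5\vol/q$.
\end{lem}

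\begin{lem}\label{lem:lift}
With an $\alpha$-solver, $1\le\alpha\le2$, Steps 3--5 on a bucket of $n_b$ vertices return a solution of $I_b$ of expected cost at most $\alpha\OPT(I_b)+32n_b\Delta/\ell$.
\end{lem}

\begin{theo}\label{thm:shrink}
For every $\eps>0$ there are $\gamma,q,\ell$ such that \Shrink{} with any $\alpha$-solver, $1\le\alpha\le2$, has expected cost at most $(\alpha+\eps)\OPT$.
\end{theo}

\begin{proof}
A union of solutions of the buckets costs $c_2$ plus the sum of their costs.
The numbers $n_b\Delta$ sum to at most $q^q\vol$.
So, given $\mathcal A$, the expected cost is at most
\[
c_1+\alpha\Big(\OPT(I)+\frac{5\vol}q\Big)+\frac{32q^q\vol}\ell+E_0
\le\alpha\OPT+\Big(3\cdot10^5\gamma+\frac{30}{\gamma q}+\frac{96q^q}{\gamma\ell}\Big)\cost(\mathcal A).
\]
Choose $\gamma$, then $q$, then $\ell$, so that the last coefficient is at most $\eps/11$.
\end{proof}

Theorems~\ref{thm:time}, \ref{thm:settle} and \ref{thm:shrink} prove Theorem~\ref{thm:main}(i).

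\subsection{Ratios below $4/3$}

The lower bound uses line graphs, as does the integrality gap of \cite{CCL24}.
Let $F$ be a $d$-regular graph of girth at least $5$.
A clustering of its line graph is a labeling of the edges of $F$.
For an edge $f=ab$, let $r_a(f)$ be the number of other edges at $a$ with the same label as $f$, and put
\[
Y_f=\tfrac12\big(r_a(f)+r_b(f)\big)-r_a(f)r_b(f).
\]
The first terms sum to the number of edges of the line graph inside clusters.
By the girth condition, the second terms count distinct non-edges inside clusters.
The line graph is $2(d-1)$-regular, so
\begin{equation}\label{eq:Y}
\cost\ge\sum_f(d-1-Y_f).
\end{equation}

\begin{lem}\label{lem:expander}
If all adjacency eigenvalues of $F$ are at least $-2\sqrt d$, then for every labeling the average of $Y_f$ is at most $d/3+4\sqrt d$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $d-1$ be a large prime that is $1$ modulo $4$.
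For every large prime $r\equiv1\pmod{4(d-1)}$, there is a $d$-regular graph $F$ on $r(r^2-1)/2$ vertices, with girth at least $2\log_{d-1}r$ and all eigenvalues at least $-2\sqrt{d-1}$ \cite{LPS}.
Let $G_1$ be the line graph of the bipartite double cover of $F$, and $G_2$ the line graph of two disjoint copies of $F$.
They have the same number $n'$ of vertices.
By the prime number theorem for progressions, for every large $n$ we can arrange that $n/2\le n'\le n$.
Pad both graphs to $n$ vertices with isolated ones.

Run a $T$-round algorithm on both, with uniformly random identifiers and port numbers.
The value $Y_f$ is determined by the shared bits and by the data in the ball of radius $T+2$ around $f$.
If $T\le c'\log n$ for a small $c'=c'(d)$, these balls are isomorphic for all non-isolated $f$ in $G_1$ and $G_2$.
So $\E Y_f$ has one common value.
By Lemma~\ref{lem:expander}, applied to the two halves of $G_2$, this value is at most $d/3+4\sqrt d$.
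By \eqref{eq:Y}, for some choice of identifiers and ports, the expected cost on $G_1$ is at least $n'(2d/3-1-4\sqrt d)$.

On the other hand, grouping the edges of the double cover by their endpoint on one side costs $n'(d-1)/2$.
The ratio tends to $4/3$ as $d$ grows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By Theorems~\ref{thm:time} and \ref{thm:shrink}, it suffices to give a $1$-solver with $O_{D,\delta}(\log n)$ rounds.
The decomposition of \cite{MPX}, with exponential shifts of rate $\tau$, cuts each edge with probability $O(\tau)$.
Its pieces are connected, and their radius and the number of rounds are $O(1)$ plus the largest shift.
Cap the shifts at $\tau^{-1}\ln(n/\tau)$; this changes the outcome with probability at most $\tau$.
Gather each piece at its center and cluster it optimally.
The optima of the pieces sum to at most $\OPT$, and the cut edges add $O(\tau Dn)$ in expectation.
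Take $\tau$ to be a small multiple of $\delta/D$.
\end{proof}

\section{Related Work}

Parallel versions of Pivot were given by Chierichetti, Dalvi and Kumar \cite{CDK} and by Pan et al.\ \cite{Pan}.
Fischer and Noever \cite{FN} showed that an exact simulation takes $O(\log n)$ rounds.
Cohen-Addad et al.\ \cite{CLM} obtained a large constant ratio in $O(1)$ rounds, and Behnezhad et al.\ \cite{BCMT} obtained $3+\eps$ in $O(1/\eps)$ rounds.
Cao, Huang and Su \cite{CHS} reached $2.4+\eps$ with polylogarithmic depth and $\tilde O(m^{1.5})$ work, and raised the question of ratios below $3$ in CONGEST.
Local search gives a ratio below $1.88$ in constantly many MPC rounds \cite{CLP}.

The cluster LP is due to Cao et al.\ \cite{CCL24}, who rounded it within $1.485$ and showed that its integrality gap is at least $4/3$.
It was solved in sublinear time and in MPC in \cite{CCL25}.
The rounding factor was improved to $1.3865$ by Garc\'ia-Soriano and Schohn \cite{GS}, and to $4/3$ in \cite{AK}.
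The last work is the closest to ours.
The budget functions, the truncated cluster-based rounding in Step 2 of \Settle, and the idea of alternating vertex moves with peeling are all theirs.
What we add to the rounding is Lemmas~\ref{lem:calm} and \ref{lem:many}, which make it local.
Searching for a cluster of good surplus, in place of sampling one, was suggested in \cite[Remark 3.1]{GS}.

Our cores follow the preclustering of \cite{CLLN,CCL24}.
Extending a solution from a sample in greedy phases comes from work on dense constraint satisfaction \cite{GGR,AFKK,MS}; see \cite{BHHS} for subsampling at lower densities.
Packing LPs of bounded degree were solved locally in \cite{KMW}, and local simulation of local search goes back at least to \cite{NO}.
Comparing a bipartite and a non-bipartite graph of high girth is a standard lower-bound method, in the tradition of Linial \cite{Lin}.

\section{Conclusions and Future Directions}

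With shared randomness, every fixed ratio above $4/3$ takes constantly many LOCAL rounds, and every fixed ratio in $(1,4/3)$ takes $\Theta(\log n)$.
We do not know the round complexity at $4/3$ itself, or whether the one shared integer $J$ can be removed.
Our lower bound does not apply to the PRAM or to MPC, where a ratio below $4/3$ with nearly linear work may be possible.
A polynomial dependence on $1/\eps$ would also be of interest.

\appendix
\section{Proofs of Theoretical Guarantees}\label{app:proofs}

\subsection{Solving the LP}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $\mathcal S$ be the family of connected sets with at most $2D+1$ vertices.
Each vertex is in $O_D(1)$ of them.
Put $y_v=\sum_{S\ni v}z_S$, and for a large integer $\Lambda$ consider the concave function
\[
P(z)=\sum_Sg(S)z_S-\Lambda\sum_v(y_v-1)_+^2,\qquad z\in[0,1]^{\mathcal S}.
\]
An optimal clustering shows that $\max P\ge e(H)-\OPT\ge0$.
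The gradient is $L$-Lipschitz for an integer $L=O_D(\Lambda)$.
Starting from $0$, $k$ steps of projected gradient ascent with step $1/L$ come within $L|\mathcal S|/(2k)$ of the maximum \cite[Theorem 3.1]{BT}.
Take $k=L\Lambda$, so that this error is $O_D(n/\Lambda)$.
Each step is local, and all numbers are rationals of bounded size.

Since $\sum_Sg(S)z_S=O_D(n)$, we get $\sum_v(y_v-1)_+^2=O_D(n/\Lambda)$.
By Cauchy--Schwarz, $\sum_v(y_v-1)_+=O_D(n/\sqrt\Lambda)$.
Divide each $z_S$ by $\max\{1,\max_{v\in S}y_v\}$.
This removes total weight at most $\sum_v(y_v-1)_+$ and leaves each vertex covered at most once.
Round the weights down to multiples of $1/M$, fill up with singletons, and make $Mz_S$ slots from each $S$.
Then $\obj\le\OPT+O_D(n/\sqrt\Lambda+n/M)$.
\end{proof}

\subsection{Cores and buckets}

\begin{proof}[Proof of Lemma~\ref{lem:cores}]
We have $\sum_A\err(A)=2\cost(\mathcal A)$, and $d_v\le|A|+\err(v)$ for $v\in A$.
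If $A$ has no core, its degrees sum to at most $(1+1/\gamma)\err(A)$.
If it has a core, each of its other vertices has $d_v\le101\err(v)$.
This gives the bound on $\vol$.

Let $K$ be the core of $A$, and $k=|K|$.
Then $|A\setminus K|\le100\err(A)/|A|\le|A|/100$. Therefore
\[
|N[v]\triangle K|\le|A|/50\le k/40\quad(v\in K),\qquad e(K,V\setminus K)\le101\err(A).
\]
Put $j_K=2e(K,V\setminus K)/k$.
As $\err(A)\le\gamma|A|^2$, we have $j_K^2\le10^5\gamma\err(A)$, and so $\sum_Kj_K^2/2\le E_0$.

Fix an optimal clustering of $G$.
If no cluster contained more than $0.9k$ vertices of $K$, at least $\frac k2(\frac k{10}-\frac k{40})>\frac{k^2}{40}$ edges inside $K$ would be cut.
Making $K$ a cluster would leave at most $k^2/40$ disagreements on the pairs meeting $K$, and change no other pair, a contradiction.
So some cluster $C$ has $|C\cap K|>0.9k$.
At least half of the pairs between $C\cap K$ and $C\setminus K$ are edges, so $|C\setminus K|\le k/20$.
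A vertex of $K\setminus C$ would lose at most $k/10+k/40$ by leaving its cluster, and gain at least $2(|C\cap K|-k/40)-|C|>0.8k$ by joining $C$.
Hence $K\subseteq C$, and the same density condition gives $|C\setminus K|\le j_K$.
No cluster contains two cores, since each would have at most $1/20$ of the size of the other.

Let $c_0$ be the cost of the clustering into cores and singletons, and let $c_1=c_0-\tot(I)$.
Since $\beta_v$ is at most the number of edges from $v$ to cores, $c_1\ge0$.
Form a solution $X^*$ of $I$ by letting the sets $C\setminus K$ exit and keeping the other optimal clusters.
Because $g(C)\le g(K)+\sum_{v\in C\setminus K}\beta_v+j_K^2/2$,
\[
\OPT\ge c_0-\gain(X^*)-E_0\ge c_1+\OPT(I)-E_0.
\]
Conversely, a vertex that joins $K$ in Step 6 has more than $k/2$ neighbors in $K$, so at most $j_K$ vertices do so.
The output thus costs at most $c_0-\gain(X)+\sum_Kj_K^2/2\le c_1+\cost_I(X)+E_0$.
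\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:buckets}]
Split the clusters of an optimal solution of $I$ along the buckets.
The result costs at least $c_2+\sum_b\OPT(I_b)$, and the increase in cost is at most the number of newly cut edges.
Every vertex $v$ of a cluster $C$ with $|C|\ge2$ has $d_v\ge(|C|-1)/2\ge|C|/4$.
Call $v$ heavy if $d_v>q|C|/4$.
A heavy vertex has at most $4d_v/q$ edges inside its cluster.
Two other vertices of $C$ have degrees within a factor $q$, so they fall in different buckets with probability at most $1/q$.
The expected increase is at most $4\vol/q+\vol/(2q)$.
\end{proof}

\subsection{Sampling and lifting}

Throughout this subsection, $I_b=(H,\beta)$ has $n$ vertices, neighborhoods are taken in $H$, and all degrees and all $\beta_v$ are at most $\Delta$.
If $Z\ge0$ has mean at most $\mu$, then $Z\mathbf 1[Z>2\mu]\le2(Z-\E Z)^2/\mu$, so
\begin{equation}\label{eq:tail}
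\E\big[Z\mathbf 1[Z>2\mu]\big]\le2\operatorname{Var}(Z)/\mu .
\end{equation}

The solver sees the whole sample and may overfit it.
We therefore need a bound that holds for all solutions at once.
Suppose $p<1$, so that $\omega=\Delta/D_0$, and let $\xi_v=\mathbf 1[v\in R]$.
Let $Z_i$ be the weighted set on which $X$ lives in phase $i$.
It consists of $V_1,\dots,V_{i-1}$ with weight $1$, and the sampled vertices of $V_{i+1},\dots,V_\ell$ with weight $\omega$.

\begin{lem}\label{lem:uniform}
With the maximum taken over all solutions $X$ on $Z_i$,
\[
\E\max_X\sum_{v\in V_i}(\omega\xi_v-1)f_v(X)\le28\,n\Delta/\ell^2 .
\]
\end{lem}

\begin{proof}
Fix $V_1,\dots,V_\ell$. The weight $a_v=w(N(v)\cap Z_i)$ has mean at most $\Delta$ and variance at most $\Delta\omega$.
For $v\in V_i$ it is independent of $\xi_v$, and $0\le f_v\le\max\{\Delta,a_v\}$.
By \eqref{eq:tail}, the vertices with $a_v>2\Delta$ contribute at most $2n\omega=2n\Delta/D_0$.
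Now condition on $Z_i$, and let $v$ range over the other vertices of $V_i$.
Their variables $\xi_v$ are still independent, and clusters of weight above $4\Delta$ do not affect their $f_v$.

We first replace clusters by boundedly many labels. Let $k=\ell^2$.
Given $X$, give each non-exiting cluster $C$ of weight at most $4\Delta$ an independent uniform color in $\{1,\dots,k^2\}$, and the size index $\lceil kw(C)/\Delta\rceil\le4k$.
Let $Y_{h,j}$ be the union of the clusters of color $h$ and index $j$. Put
\[
\tilde f_v(Y)=\max\Big\{\beta_v,\ \max_{h,j}\big(2w(N(v)\cap Y_{h,j})-j\Delta/k\big)\Big\}.
\]
Clearly $\tilde f_v\ge f_v-\Delta/k$.
For one label, let $u_1\ge u_2\ge\cdots$ be the values $w(N(v)\cap C)$ of its clusters, and let $r=u_2+u_3+\cdots$.
The term of this label is at most $f_v+2r$.
Also $r^2\le\sum_{a\ne a'}u_au_{a'}$, since $\sum_{a\ge2}u_a^2\le u_1r$.
Summed over all labels, these products have expectation at most $a_v^2/k^2$, so the largest $r$ has expectation at most $2\Delta/k$.
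Thus $|\tilde f_v-f_v|\le5\Delta/k$ on average over the colors, for every $X$. It follows that
\[
\E\max_X\sum_v(\omega\xi_v-1)f_v(X)\le\E\max_Y\sum_v(\omega\xi_v-1)\tilde f_v(Y)+\frac{10n\Delta}k,
\]
where $Y$ now ranges over all families of $4k^3$ subsets of $Z_i$.

Let $\sigma_v$ be independent uniform signs.
By symmetrization, the expectation on the right is at most $2\,\E\max_Y\sum_v\sigma_v\omega\xi_v\tilde f_v(Y)$.
For a finite set $\mathcal F$ of vectors, write $\mathcal R(\mathcal F)=\E\max_{y\in\mathcal F}\sum_v\sigma_vy_v$.
The contraction principle \cite{LT} says that taking coordinatewise absolute values does not increase $\mathcal R$.
Since $\max\{y,y'\}=\frac12(y+y'+|y-y'|)$, the coordinatewise maxima of vectors from $\mathcal F$ and $\mathcal F'$ form a set with $\mathcal R\le\mathcal R(\mathcal F)+\mathcal R(\mathcal F')$.
Apply this repeatedly to the terms of $\omega\xi_v\tilde f_v$, with $\xi$ fixed.
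The terms $\beta_v$ and $j\Delta/k$ do not depend on $Y$ and contribute $0$.
Each label contributes at most
\[
2\sum_{u\in Z_i}w(u)\,\E\Big|\sum_{v\in N(u)}\sigma_v\omega\xi_v\Big|\le2w(Z_i)\sqrt{\Delta\omega}=\frac{2w(Z_i)\Delta}{\sqrt{D_0}}.
\]
As $\E w(Z_i)\le n$, the total is at most $n\Delta\big(2/D_0+10/k+16k^3/\sqrt{D_0}\big)\le28n\Delta/\ell^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
\emph{The cliques simulate exits.}
A solution of an instance with integer $\beta$ gives a clustering of the graph with attached cliques, of the same cost: use $Q_v\cup\{v\}$ if $v$ exits, and $Q_v$ otherwise.
Conversely, take any clustering and treat the vertices $v$ in turn.
If $v$ shares a cluster with a vertex of $Q_v$, make $Q_v\cup\{v\}$ a cluster.
Each other vertex of that cluster is separated from at most one neighbor and at least one non-neighbor.
Otherwise make $Q_v$ a cluster.
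Neither operation raises the cost, so the conversion in Step 4 loses nothing.
The cliques multiply the number of vertices by at most $D_0+1$, so the additive error of the solver is at most $|R|/\ell$.
This proves the lemma when $p=1$. Assume from now on that $p<1$.

\emph{The sample.}
Let $I_R=(H[R],p\beta)$.
Restricting an optimal solution gives $\E\,\OPT(I_R)\le p^2\OPT(I_b)$. Also $\E\tot(I_R)=p^2\tot(I_b)$.
By \eqref{eq:tail}, Step 3 deletes at most $2pn$ edges in expectation.
The deletions and the rounding of $p\beta$ change the cost of every solution by at most the number of deleted edges plus $|R|$, whose mean is at most $3pn$.
Hence $\E\cost_{I_R}(X_0)\le\alpha p^2\OPT(I_b)+10pn$.

For a weighted solution, let $\gain_w$ count each pair $uv$ inside a cluster as $\pm w(u)w(v)$, according to its sign, and each exit as $w(v)\beta_v$.
Then $\gain_w(X_0)=\omega^2(\tot(I_R)-\cost_{I_R}(X_0))$.
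Since $10n\omega\le n\Delta/\ell$,
\begin{equation}\label{eq:start}
\E\gain_w(X_0)\ge\tot(I_b)-\alpha\OPT(I_b)-n\Delta/\ell .
\end{equation}

\emph{One phase.}
Let $n_C$ be the number of vertices that join $C$ in phase $i$. By the definition of $f_v$,
\begin{align*}
\gain_w(X_{i-1})&\le\gain_w(X)+\sum_{v\in V_i}\omega\xi_vf_v(X)+\omega^2e(R\cap V_i),\\
\gain_w(X_i)&\ge\gain_w(X)+\sum_{v\in V_i}f_v(X)-\frac12\sum_Cn_C^2 .
\end{align*}
We have $\E\,\omega^2e(R\cap V_i)\le n\Delta/(2\ell^2)$.
A vertex that joins $C$ is adjacent to more than half of its weight.
So some $u\in C$ has at least $n_C/2$ neighbors in $V_i$, and in particular $n_C\le2\Delta$.
By the Chernoff bound, a given vertex has more than $2\Delta/\ell$ neighbors in $V_i$ with probability at most $e^{-\Delta/(3\ell)}$.
A cluster without such a vertex has $n_C\le4\Delta/\ell$.
Using $\E|V_i|=n/\ell$ and $\Delta>\ell^{16}$, we get
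\[
\E\sum_Cn_C^2\le\frac{4n\Delta}{\ell^2}+4n\Delta^2e^{-\Delta/(3\ell)}\le\frac{5n\Delta}{\ell^2}.
\]
With Lemma~\ref{lem:uniform}, each phase lowers the expected weighted gain by at most $31n\Delta/\ell^2$.
In $X_\ell$ every vertex of the bucket has weight $1$.
Summing over the phases and using \eqref{eq:start} completes the proof.
\end{proof}

\subsection{Line graphs of expanders}

\begin{proof}[Proof of Lemma~\ref{lem:expander}]
Let $F$ have $\nu$ vertices, and write $r_a,r_b$ for $r_a(f),r_b(f)$.
If $r_a>0=r_b$, \emph{assign} $f$ to $a$ and charge $Y_f=r_a/2$ to $a$.
If both are positive, then $r_ar_b\ge r_a+r_b-1$, so $Y_f\le\frac{1-r_a}2+\frac{1-r_b}2$; charge these two terms to $a$ and $b$.
If both are zero, then $Y_f=0$.
Suppose $r\ge2$ edges at $a$ carry a given label, and $i$ of them are assigned to $a$.
They charge to $a$ a total of
\[
\frac{i(r-1)+(r-i)(2-r)}2=\frac{2ir-r^2+2r-3i}2\le\frac{i^2}2+r .
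\]
So if $k_a$ edges are assigned to $a$, then $\sum_fY_f\le\frac12\sum_ak_a^2+\nu d$.

For a set $A$ of $\theta\nu$ vertices, the eigenvalue bound gives $2e(A)\ge d\theta^2\nu-2\sqrt d\,\nu$. Hence
\[
\sum_{a\in A}k_a\le d|A|-e(A)\le\nu d\big(\theta-\theta^2/2+d^{-1/2}\big).
\]
Let $h:[0,1]\to[0,1]$ be the non-increasing step function that takes the values $k_a/d$ on intervals of length $1/\nu$.
Then $\int_0^\theta h\le\int_0^\theta(1-t)\,dt+d^{-1/2}$ at multiples of $1/\nu$.
This extends to all $\theta$, because the right side is concave and the left side is linear between these points.
Each set $\{h>\tau\}$ is an initial interval, so integrating over $\tau\in[0,1]$ yields
\[
\int_0^1h^2\le\int_0^1h(t)(1-t)\,dt+d^{-1/2}\le\frac12\int_0^1h^2+\frac16+d^{-1/2}.
\]
Thus $\frac12\sum_ak_a^2\le\nu d^2(\frac16+d^{-1/2})$.
Since $F$ has $\nu d/2$ edges, the average of $Y_f$ is at most $d/3+2\sqrt d+2$.
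\end{proof}

\section{Implementation Details}\label{app:impl}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
In \Settle, each vertex stores its $M$ slots, which take $O(1)$ words.
There are $O(1)$ steps, and each is determined by a ball of bounded radius in a graph of bounded degree.
Such a ball can be gathered in $O(1)$ CONGEST rounds and processed with $O(1)$ operations.
Clustered vertices continue to relay messages, and each vertex $v$ simulates its clique $Q_v$.

In Step 1 of \Shrink, the center of each $A\in\mathcal A$ collects and announces $|A|$, $\err(A)$ and the size of the core.
Each vertex then learns the core and the core size of each neighbor, and computes $\beta_v$.
Steps 2, 3 and 6 need only exchanges between neighbors, and the clusters split in Step 4 have bounded size.

In Step 5, a vertex can compute $f_v$ once each neighbor announces its weight, its cluster and the weight of that cluster.
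To maintain these weights, keep a rooted tree for each cluster.
Initially it is a spanning tree of the cluster of $X_0$, which is connected and has bounded size.
A deleted vertex stays in the tree as a relay of weight $0$.
An entering vertex that is not yet in the tree takes as its parent a neighbor in the cluster.
The depth grows by at most one per phase, and every vertex lies in at most two trees.
So all cluster weights can be summed and broadcast in $O(1)$ rounds.
They are integers of $O(\log n)$ bits, since $q$ and $\ell$ are powers of two.
The only shared randomness is $J$.

Each of these rounds consists of $O(1)$ operations per vertex and per edge, together with groupings of $O(n+m)$ records by key, and sums, extrema and broadcasts within groups.
On a PRAM, grouping takes linear expected work and logarithmic depth with high probability \cite{GSSB}, and the rest is done by prefix sums.
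In MPC with $n^{\Omega(1)}$ words per machine, sorting and prefix sums take $O(1)$ rounds and linear total memory \cite{GSZ}.
\end{proof}

\end{document}
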